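\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{examp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\TC}{T_{\rm C}}
\newcommand{\TM}{T_{\rm M}}
\newcommand{\TD}{T_{\rm D}}
\newcommand{\TR}{T_{\rm R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Near-optimal perfect samplers using alternating\\ monotone birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

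\begin{document}
\maketitle

\begin{abstract}
For an arbitrary positive distribution on $\{0,1,\dots,N\}$, we construct a monotone birth-and-death process (BD-process) with two alternating transition matrices, together with a monotone update function. Only the ratios of neighboring probabilities are used. The coalescence time $\TC$ satisfies $\PP(\TC\le n+1)\ge\PP(T'\le n)^2$ and $\EE[\TC]\le\frac32\EE[T']+1$, where $T'$ is the coupling time of the extreme copies under \emph{any} coupling of \emph{any} monotone BD-process preserving the target. No choice of BD-process and monotone update function can guarantee a constant smaller than $3/2$. We also bound $\EE[\TC]$ between $\kappa/2$ and $\kappa+1$ for an explicit sum $\kappa$, which is always smaller than the bound of Masuyama (2017). Masuyama's process can be slower than ours by an unbounded factor, and by a factor of order $\ln N$ even for a log-concave target. Finally, we bound the running times of the resulting Doubling and Read-once CFTP samplers.
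\end{abstract}

\section{Introduction}

Coupling From The Past (CFTP), due to \citet{PW96}, produces an exact sample from a distribution by composing random maps that preserve it until the composition is constant. If the maps are monotone, then two copies of the underlying Markov chain suffice to detect this event. The cost is governed by the coalescence time of the copies, which depends on both the chain and the update function that couples them.

Let $\pi$ be a target distribution on $\bbZ_N:=\{0,1,\dots,N\}$, where $N\ge1$ and $\pi(i)>0$ for all $i$. \citet{Ma17} constructed a monotone birth-and-death process (BD-process) with stationary distribution $\pi$ and drove all its copies by one uniform random variable per step. The resulting coalescence time, which we denote by $\TM$, was shown to satisfy $\EE[\TM]\le\theta N$, with $\theta$ as in (\ref{theta}) below. The parameter $\theta$ is exponentially large even for the symmetric binomial distribution.

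General mixing results give another bound. \citet{PW96} bounded the expected coalescence time of a monotone chain by its mixing time multiplied by a logarithmic factor, which here is $O(\ln N)$. The order of the mixing time of a lazy BD-process was found by \citet{CS13}, following \citet{DLP10}. Together these results show that a lazy Metropolis chain coalesces within a factor $O(\ln N)$ of the best possible time. The closest optimality result is that of \citet{FK13}, who identified the fastest-mixing monotone BD-process when $\pi$ is log-concave. For such $\pi$, their process coincides with Masuyama's. Their theorem concerns the distribution of a single copy and gives no upper bound on coalescence.

This paper optimizes the process and the update function together, for every $\pi$. Our process resamples the state within the pairs $\{0,1\},\{2,3\},\dots$ at odd times and within the pairs $\{1,2\},\{3,4\},\dots$ at even times. Different pairs use independent coins. Let $\TC$ be its coalescence time. Let $T'$ be the coupling time of two copies, started at $0$ and $N$, of any monotone BD-process preserving $\pi$. That process may be time-inhomogeneous, and its copies may be coupled in any way. Our main result (Theorem~\ref{thm-main}) is
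\begin{equation}\label{intro-main}
\PP(\TC\le n+1)\ge\PP(T'\le n)^2\quad(n\ge0),\qquad
\EE[\TC]\le\tfrac32\EE[T']+1.
\end{equation}
The constant $3/2$ cannot be lowered by any other choice of BD-process and monotone update function (Theorem~\ref{thm-sharp}). We also prove the explicit bounds
\begin{equation}\label{kappa}
\frac\kappa2\le\EE[\TC]\le\kappa+1,\qquad
\kappa:=\sum_{i=0}^{N-1}\left(\frac1{\pi(i)}+\frac1{\pi(i+1)}\right)F(i)\{1-F(i)\},
\end{equation}
where $F(i)=\sum_{m=0}^i\pi(m)$, and we show that $\kappa<\theta N$ (Theorem~\ref{thm-kappa}). If a time-homogeneous process is required, then a simple variant has the constant $3$ in place of $3/2$ (Corollary~\ref{cor-hom}).

The improvement concerns the actual coalescence time as well as its upper bound. The ratio $\EE[\TM]/\EE[\TC]$ is unbounded already for $N=2$. Moreover, for a certain log-concave target, the fastest-mixing process of Fill and Kahn coalesces more slowly than ours by a factor of order at least $\ln N$, whichever monotone update function is used.

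Several ingredients are classical. Alternating updates are common for monotone spin systems \citep{PeWi13}. Independent copies that merge on meeting are used in the mixing bounds cited above, and coalescing flows of BD-processes are studied by \citet{As18}. Lemma~\ref{lem-compare} combines the duality of \citet{Si76} with the comparison idea of \citet{FK13}. The identity in Lemma~\ref{lem-KM} is a two-particle form of the formula of \citet{KM59}. Our Read-once sampler uses the composite maps of \citet{Wi00}.

We write $\bbN=\{1,2,\dots\}$, $\bbZ_+=\{0,1,\dots\}$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. The indicator of an event $A$ is $1\{A\}$, and $\sgn 0=0$.

Section~\ref{sec-BD} constructs the process and studies its coalescence time. Section~\ref{sec-samplers} applies the results to two perfect samplers.

\section{Alternating monotone BD-process from the target distribution}\label{sec-BD}

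Section~\ref{sub-construct} defines the process and the class with which it is compared. Section~\ref{sub-time} proves (\ref{intro-main}) and (\ref{kappa}). Section~\ref{sub-sharp} shows that the constant $3/2$ is optimal and gives examples.

\subsection{Construction of the process and its copies}\label{sub-construct}

For $i\in\bbZ_{N-1}$, call the pair $\{i,i+1\}$ \emph{edge $i$}, and put
\[
\gamma(i)=\frac{\pi(i)}{\pi(i+1)},\qquad
\alpha_i=\frac1{1+\gamma(i)},\qquad
c_i=\frac1{\pi(i)}+\frac1{\pi(i+1)}.
\]
For a tridiagonal stochastic matrix $\bm P$ on $\bbZ_N$, write $p_i=P(i,i+1)$, $q_i=P(i,i-1)$ and $r_i=P(i,i)$. Such a matrix is monotone if and only if $p_i+q_{i+1}\le1$ for all $i\in\bbZ_{N-1}$. Let $\calM(\pi)$ be the set of monotone tridiagonal stochastic matrices with $\pi\bm P=\pi$. Stationarity is equivalent to $\pi(i)p_i=\pi(i+1)q_{i+1}$ for all $i$. Hence every $\bm P\in\calM(\pi)$ satisfies
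\begin{equation}\label{speed}
p_i=s_i\alpha_i,\qquad q_{i+1}=s_i(1-\alpha_i),\qquad s_i:=p_i+q_{i+1}\in[0,1].
\end{equation}

A \emph{monotone scheme} is a sequence $\psi_1,\psi_2,\dots$ of independent random nondecreasing maps of $\bbZ_N$ such that each matrix $(\PP(\psi_n(x)=y))_{x,y}$ belongs to $\calM(\pi)$. Its \emph{coalescence time} is the least $n$ for which $\psi_n\circ\dots\circ\psi_1$ is constant. Every monotone update function for a BD-process with stationary distribution $\pi$ gives a monotone scheme.

Let $\{U_{n,i};n\in\bbN,i\in\bbZ_{N-1}\}$ be independent uniform random variables on $(0,1)$. Call edge $i$ \emph{active at time $n$} if $i+n$ is odd. The active edges are disjoint, so we may define a random map $\phi_n$ by
\begin{equation}\label{phi}
\phi_n(i)=\phi_n(i+1)=i+1\{U_{n,i}<\alpha_i\}\quad\text{for each active edge $i$},
\end{equation}
with $\phi_n(x)=x$ if $x$ lies in no active edge. Set
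\[
\varPhi_n=\phi_n\circ\dots\circ\phi_1,\qquad X_n^{(k)}=\varPhi_n(k),
\]
where $\varPhi_0$ is the identity. We call $\{X_n^{(k)}\}$, $k\in\bbZ_N$, the copies of the \emph{alternating process}.

\begin{thm}\label{thm-construct}
The sequence $\{\phi_n\}$ is a monotone scheme. Its transition matrix at time $n$ has $s_i=1$ if edge $i$ is active and $s_i=0$ otherwise. Its coalescence time is $\TC=\inf\{n:X_n^{(0)}=X_n^{(N)}\}$.
\end{thm}

\begin{proof}
The active edges and the remaining single states partition $\bbZ_N$ into intervals. The map $\phi_n$ sends each interval to one of its own points, so it is nondecreasing. By (\ref{phi}), $(p_i,q_{i+1})$ equals $(\alpha_i,1-\alpha_i)$ on active edges and $(0,0)$ on the others. In both cases $\pi(i)p_i=\pi(i+1)q_{i+1}$ and $p_i+q_{i+1}\le1$. Finally, a nondecreasing map is constant exactly when its values at $0$ and $N$ agree.
\end{proof}

Exchanging the roles of odd and even times gives the \emph{shifted process}. Theorem~\ref{thm-construct}, Lemma~\ref{lem-compare} and Theorem~\ref{thm-main} hold for it with the same proofs.

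We compare our process with a class that is larger than the class of monotone schemes. Take any sequence $\bm P_1,\bm P_2,\dots$ in $\calM(\pi)$. Let $\{X_n\}$ and $\{Y_n\}$ be Markov chains with these transition matrices, with $X_0=0$ and $Y_0=N$, and with an arbitrary joint law. We call the pair a \emph{competitor} and define its coupling time by
\[
T'=\inf\{n\in\bbZ_+:X_m=Y_m\text{ for all }m\ge n\}.
\]
The extreme copies of a monotone scheme form a competitor, for which $T'$ is the coalescence time.

\subsection{Coalescence time of the copies}\label{sub-time}

We extend functions on $\bbZ_{N-1}$ by zero at $-1$ and $N$, and define
\[
(Qf)(i)=\alpha_if(i-1)+(1-\alpha_i)f(i+1),\qquad i\in\bbZ_{N-1}.
\]
Thus $Q$ is the transition operator of a nearest-neighbor walk that is killed on leaving $\bbZ_{N-1}$. We call it the \emph{$Q$-walk}. Put
\[
S_n=Q^n1,\qquad \delta(n)=\max_{i\in\bbZ_{N-1}}S_n(i),\qquad \tau=\sum_{n=0}^\infty\delta(n).
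\]
These quantities depend only on $\pi$. Since $S_n(i)$ is the probability that the $Q$-walk from $i$ survives $n$ steps, it is nonincreasing in $n$ and tends to zero geometrically. In particular, $1\le\tau<\infty$. The Markov property gives
\begin{equation}\label{submult}
\delta(m+n)\le\delta(m)\delta(n).
\end{equation}

We can now state the main result.

\begin{thm}\label{thm-main}
For every target distribution, every competitor and every $n\in\bbZ_+$,
\begin{align}
\PP(\TC\le n+1)&\ge\{1-\delta(n)\}^2\ge\PP(T'\le n)^2,\label{main-tail}\\
\EE[\TC]&\le\tfrac32\tau+1\le\tfrac32\EE[T']+1.\label{main-mean}
\end{align}
\end{thm}

The proof uses two lemmas. The first says that, after one extra step, the distribution functions of our extreme copies are at least as close as those of any competitor.

\begin{lem}\label{lem-compare}
For a competitor, let $D_n(i)=\PP(X_n\le i)-\PP(Y_n\le i)$. Then $D_n\ge S_n$ for all $n\in\bbZ_+$. For the extreme copies of the alternating process and $n\in\bbN$,
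\begin{equation}\label{checker}
D_n(i)=\begin{cases}S_n(i),&\text{if edge $i$ is active at time $n$},\\ S_{n-1}(i),&\text{otherwise}.\end{cases}
\end{equation}
In particular, $D_{n+1}\le S_n$ for that process.
\end{lem}

\begin{proof}
Let $p_i,q_i,s_i$ be the parameters of $\bm P_n$. Then
\[
\PP(X_n\le i)=\PP(X_{n-1}\le i)-p_i\PP(X_{n-1}=i)+q_{i+1}\PP(X_{n-1}=i+1),
\]
and the same equation holds for $Y_n$. Subtracting and using (\ref{speed}), we obtain
\begin{equation}\label{recursion}
D_n(i)=(1-s_i)D_{n-1}(i)+s_i(QD_{n-1})(i).
\end{equation}
We have $D_0=S_0$. If $D_{n-1}\ge S_{n-1}$, then $D_n(i)\ge(1-s_i)S_{n-1}(i)+s_iS_n(i)\ge S_n(i)$. This proves the first claim.

For the alternating process, (\ref{checker}) holds at $n=1$ by (\ref{recursion}). Assume it at time $n$. If $i$ is active at time $n+1$, then each of $i\pm1$ is either active at time $n$ or belongs to $\{-1,N\}$. Hence $D_{n+1}(i)=(QD_n)(i)=(QS_n)(i)=S_{n+1}(i)$. Otherwise $i$ is active at time $n$, and $D_{n+1}(i)=D_n(i)=S_n(i)$.
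\end{proof}

The second lemma turns closeness of distribution functions into coalescence. This is where the independence of the coins is needed.

\begin{lem}\label{lem-KM}
Let $A_0,\dots,A_n$ be finite sets of real numbers with $A_0=A_n=\bbZ_N$. Let $\psi_k:A_{k-1}\to A_k$, $1\le k\le n$, be independent random nondecreasing maps. Assume that, for each $k$ and each $x,y\in A_{k-1}$, the variables $\psi_k(x)$ and $\psi_k(y)$ are either independent or almost surely equal. Put $\varPsi=\psi_n\circ\dots\circ\psi_1$. Then, for $x\le y$,
\begin{equation}\label{KM}
\PP(\varPsi(x)\ne\varPsi(y))=\sum_{u,v}\PP(\varPsi(x)=u)\PP(\varPsi(y)=v)\sgn(v-u).
\end{equation}
If, in addition, $d\in[0,1]$ and $\PP(\varPsi(x)\le i)-\PP(\varPsi(y)\le i)\le d$ for all $i$, then
\begin{equation}\label{square}
\PP(\varPsi(x)=\varPsi(y))\ge(1-d)^2.
\end{equation}
\end{lem}

\begin{proof}
Suppose that $g(u,v)=-g(v,u)$. For all $x,y\in A_{k-1}$,
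\[
\EE[g(\psi_k(x),\psi_k(y))]=\sum_{u,v}\PP(\psi_k(x)=u)\PP(\psi_k(y)=v)g(u,v).
\]
This is clear in the independent case, and both sides vanish in the other case. The right-hand side is again antisymmetric in $(x,y)$. We may therefore apply the identity for $k=n,n-1,\dots,1$, starting with $g(u,v)=\sgn(v-u)$. Since $\varPsi(x)\le\varPsi(y)$ for $x\le y$, this gives (\ref{KM}).

Let $Z_x$ and $Z_y$ be independent, where $Z_x$ has the law of $\varPsi(x)$ plus an independent uniform variable on $(0,1)$, and likewise for $Z_y$. The right-hand side of (\ref{KM}) equals $1-2\PP(Z_y<Z_x)$. The distribution functions $C_x$ and $C_y$ of these variables are continuous and are linear between consecutive integers. Hence $C_y\ge C_x-d$ everywhere. As $C_x(Z_x)$ is uniform,
\[
\PP(Z_y<Z_x)=\EE[C_y(Z_x)]\ge\int_d^1(u-d)\,{\rm d}u=\frac{(1-d)^2}2.
\]
This proves (\ref{square}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
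For every competitor, Lemma~\ref{lem-compare} gives
\begin{equation}\label{lower}
\PP(T'>n)\ge\PP(X_n\ne Y_n)\ge\max_iD_n(i)\ge\delta(n).
\end{equation}
Summing over $n$ gives $\EE[T']\ge\tau$. This proves the second inequalities in (\ref{main-tail}) and (\ref{main-mean}).

The maps $\phi_k$ satisfy the assumptions of Lemma~\ref{lem-KM}. By Lemma~\ref{lem-compare}, we may apply (\ref{square}) to $\varPhi_{n+1}$ with $x=0$, $y=N$ and $d=\delta(n)$. This completes the proof of (\ref{main-tail}). By (\ref{submult}) and the monotonicity of $\delta$,
\[
\sum_{n=0}^\infty\delta(n)^2\ge\sum_{n=0}^\infty\delta(2n)\ge\frac\tau2.
\]
Therefore
\[
\EE[\TC]=1+\sum_{n=0}^\infty\PP(\TC>n+1)\le1+\sum_{n=0}^\infty\{2\delta(n)-\delta(n)^2\}\le1+\tfrac32\tau.\qedhere
\]
\end{proof}

\begin{rem}
By (\ref{main-tail}), $\TC-1$ is stochastically dominated by the maximum of two independent copies of $T'$. Thus $\PP(\TC>n+1)\le2\PP(T'>n)$, so no competitor has a better exponential tail rate. If $T'$ has finite variance, then also
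\[
\EE[\TC]\le1+\EE[T']+\sqrt{{\rm Var}[T']/2}.
\]
Hence the factor $3/2$ becomes $1+o(1)$ against competitors whose coupling times are large and concentrated.
\end{rem}

We next derive explicit bounds. The process of \citet{Ma17} is the member of $\calM(\pi)$ with birth probabilities $p_0^{\rm M}=\alpha_0$ and
\[
p_i^{\rm M}=\frac1{1+\max\{\gamma(i),\gamma(i-1)\}},\qquad 1\le i\le N-1.
\]
Theorem~2.3 of that paper states that $\EE[\TM]\le\theta N$, where
\begin{equation}\label{theta}
\theta=\left[\max_{i\in\bbZ_{N-1}}\frac{F(i)}{\pi(i)p_i^{\rm M}}\right]\wedge\left[\max_{i\in\bbZ_{N-1}}\frac{1-F(i)}{\pi(i)p_i^{\rm M}}\right].
\end{equation}

\begin{thm}\label{thm-kappa}
With $\kappa$ defined in (\ref{kappa}),
\[
\frac\kappa2\le\tau\le\EE[\TC]\le\kappa+1\qquad\text{and}\qquad\kappa<\theta N.
\]
If $N$ is odd, then $\EE[\TC]\le\kappa$.
\end{thm}

\begin{proof}
For a function $f$ on $\bbZ_{N-1}$, let
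\begin{equation}\label{L}
(Lf)(i):=c_i(f-Qf)(i)=\frac{f(i)-f(i-1)}{\pi(i)}-\frac{f(i+1)-f(i)}{\pi(i+1)}.
\end{equation}
The matrix of $L$ is symmetric. Put $h(i)=F(i)\{1-F(i)\}$ and $w_i=\pi(i)+\pi(i+1)$. With $F(-1)=0$, we have $\{h(i)-h(i-1)\}/\pi(i)=1-F(i)-F(i-1)$, so that $(Lh)(i)=w_i$. Consequently,
\begin{equation}\label{green}
\sum_{i=0}^{N-1}w_if(i)=\sum_{i=0}^{N-1}c_ih(i)(f-Qf)(i).
\end{equation}
Take $f=S_n$ and sum over $n\in\bbZ_+$. The right-hand side telescopes to $\sum_ic_ih(i)=\kappa$. The left-hand side is at most $2\tau$, since $\sum_iw_i\le2$. Thus $\kappa/2\le\tau$. The inequality $\tau\le\EE[\TC]$ follows from (\ref{lower}).

For the upper bound, let $W$ have law $\pi$ and be independent of the maps. Then $\varPhi_n(W)$ has law $\pi$. Put $z(u)=\sum_v\pi(v)\sgn(v-u)$, so that $z(i)-z(i+1)=w_i$. Averaging (\ref{KM}) over $W$ and summing by parts, we obtain
\begin{align}
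\PP(\TC>n)&\le\PP(\varPhi_n(0)\ne\varPhi_n(W))+\PP(\varPhi_n(W)\ne\varPhi_n(N))\notag\\
&=\EE[z(X_n^{(0)})]-\EE[z(X_n^{(N)})]=\sum_{i=0}^{N-1}w_iD_n(i),\label{area}
\end{align}
where $D_n$ now refers to the alternating process. We claim that
\begin{equation}\label{telescope}
(D_n-QD_n)(i)=D_n(i)-D_{n+1}(i),
\end{equation}
except possibly when $n=0$ and edge $i$ is inactive at time $1$. If $i$ is active at time $n+1$, this is (\ref{recursion}). If it is inactive at time $n+1$ and $n\ge1$, then it is active at time $n$ while its neighbors are not. Thus $D_n(i)=(QD_{n-1})(i)=(QD_n)(i)$, and both sides vanish. In the exceptional case, the right-hand side is zero and the left-hand side is
\[
\alpha_01\{i=0\}+(1-\alpha_{N-1})1\{i=N-1\}.
\]
Observe that $c_0h(0)\alpha_0=1-\pi(0)$ and $c_{N-1}h(N-1)(1-\alpha_{N-1})=1-\pi(N)$. Summing (\ref{area}) over $n$ and using (\ref{green}) and (\ref{telescope}) therefore gives
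\begin{equation}\label{phase}
\EE[\TC]\le\kappa+1\{\text{edge $0$ is inactive at time $1$}\}+1\{\text{edge $N-1$ is inactive at time $1$}\}.
\end{equation}
This argument applies to the shifted process as well. For the alternating process, the first indicator is zero, and the second is zero when $N$ is odd.

Finally, $p_i^{\rm M}\le\alpha_i$ gives $c_i=1/(\pi(i)\alpha_i)\le1/(\pi(i)p_i^{\rm M})$. Since $h(i)<F(i)\wedge\{1-F(i)\}$, each of the $N$ terms $c_ih(i)$ is smaller than $\theta$.
\end{proof}

\begin{coro}\label{cor-unimodal}
If $\pi$ is unimodal, then $\EE[\TC]\le N(N+1)+1$.
\end{coro}

\begin{proof}
Let $m$ be a mode. For $i<m$, we have $F(i)\le(i+1)\pi(i)\le(i+1)\pi(i+1)$, so $c_iF(i)\le2(i+1)$. Similarly, $c_i\{1-F(i)\}\le2(N-i)$ for $i\ge m$. Hence $\kappa\le m(m+1)+(N-m)(N-m+1)\le N(N+1)$.
\end{proof}

For comparison, the bound of \citet{Ma17} for the Zipf distribution with exponent $a>1$ is $(1+2^a)N(N+1)/2$. For the symmetric binomial distribution, the terms $i=N-1$ and $i=0$ in (\ref{theta}) give $\theta\ge2^N-1$.

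The next corollary gives a time-homogeneous version of the construction.

\begin{coro}\label{cor-hom}
At each step, let an independent fair coin decide whether the even or the odd edges are active in (\ref{phi}). This is a monotone update function for the time-homogeneous BD-process with $p_i=\alpha_i/2$ and $q_{i+1}=(1-\alpha_i)/2$. Its expected coalescence time is at most $(3\tau+1)\wedge(2\kappa+1)$, and hence at most $3\EE[T']+1$ for every competitor.
\end{coro}

\begin{proof}
The first statement follows from Theorem~\ref{thm-construct}. The composition of two consecutive maps with the same active edges equals the later map. Given the fair coins, the composition of $n$ steps is therefore distributed as that of $R_n$ alternating steps, where $R_n$ is the number of runs among the first $n$ coins. The sequence $\{R_n\}$ is independent of the first coin, and $\sum_{n\ge1}\PP(R_n=k)=2$ for each $k\in\bbN$.

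Let $\overline T$ be the coalescence time of either the alternating or the shifted process, each chosen with probability $1/2$. The required expectation is
\[
1+2\sum_{k\ge1}\PP(\overline T>k)=2\EE[\overline T]-1.
\]
By (\ref{main-mean}), $\EE[\overline T]\le\frac32\tau+1$. Averaging (\ref{phase}) over the two processes gives $\EE[\overline T]\le\kappa+1$.
\end{proof}

Lemma~\ref{lem-KM} also removes the logarithmic factor from the bound of Propp and Wilson when a lazy BD-process is prescribed and only the update function may be chosen.

\begin{coro}\label{cor-lazy}
Let $\bm P$ be an irreducible tridiagonal stochastic matrix with $r_i\ge1/2$ for all $i$. Let $\bar d(n)$ be the largest total variation distance between two rows of $\bm P^n$. Then $\bm P$ has a monotone update function whose coalescence time $T$ satisfies
\[
\bar d(n)\le\PP(T>n)\le2\bar d(n)-\bar d(n)^2,\qquad \EE[T]\le\frac32\sum_{n=0}^\infty\bar d(n).
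\]
\end{coro}

\begin{proof}
Split a step into two. First, independently for each $i$, move $i$ to $i+\frac12$ with probability $2p_i$ and to $i-\frac12$ with probability $2q_i$, and otherwise leave it fixed. Second, round each half-integer up or down by its own independent fair coin. Both maps satisfy the assumptions of Lemma~\ref{lem-KM}, and their composition has transition matrix $\bm P$. The upper bound on the tail is (\ref{square}), and the lower bound is the coupling inequality. Since $\bar d$ is nonincreasing and submultiplicative, the bound on the mean follows as in the proof of Theorem~\ref{thm-main}.
\end{proof}

\subsection{Optimality of the constant and examples}\label{sub-sharp}

We first note that $\tau$ is, to within one step, the least expected coupling time of a competitor:
\begin{equation}\label{tau-opt}
\tau\le\inf\EE[T']\le\tau+1.
\end{equation}
The lower bound follows from (\ref{lower}). For the upper bound, consider the alternating process and let $n\in\bbN$. Lemma~\ref{lem-compare} gives $D_n\ge S_n\ge D_{n+1}$, so $LD_n\ge0$ by (\ref{telescope}). By (\ref{L}), the ratio $\{\PP(X_n^{(0)}=i)-\PP(X_n^{(N)}=i)\}/\pi(i)$ is then nonincreasing in $i$. Hence the total variation distance between the two laws is $\max_iD_n(i)\le\delta(n-1)$.

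By the theorem of \citet{Gr75}, two copies of a countable Markov chain can be coupled so that, for all $n$, the probability that the coupling time exceeds $n$ equals their total variation distance at time $n$. We apply this with the parity of time included in the state and obtain (\ref{tau-opt}).

Such a maximal coupling need not be generated by independent random maps. The following theorem shows that every monotone scheme must sometimes pay the factor $3/2$ relative to it.

\begin{thm}\label{thm-sharp}
For every $a<3/2$ and $C>0$, there is a target distribution for which the coalescence time $T$ of every monotone scheme satisfies $\EE[T]>a\tau+C$.
\end{thm}

\begin{proof}
Fix an integer $M\ge2$, put $N=M+3$, and let
\[
\pi\propto(M\eps,\ \eps^2,\ 1,\ \eps^2,\ \underbrace{\eps,\dots,\eps}_{M}),\qquad \lambda=\frac\eps{2M}.
\]
Until the end of the proof, $M$ is fixed and $\eps\to0$. We have
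\[
\alpha_0=\frac\eps{M+\eps},\qquad 1-\alpha_1=\alpha_2=\frac{\eps^2}{1+\eps^2},\qquad 1-\alpha_3=\frac\eps{1+\eps},
\]
and $\alpha_i=1/2$ for $4\le i\le N-1$. Let $I=\{0,1\}$ and $J=\{2,\dots,N-1\}$. We shall see that the $Q$-walk leaves each of these sets at rate about $\lambda$. It leaves $I$ by one rare jump and $J$ by a long excursion, and this difference prevents a scheme from synchronizing the two exits.

\medskip\noindent\emph{Step 1: eigenfunctions.}
Let $\rho_I$ and $\rho_J$ be the Perron eigenvalues of the restrictions of $Q$ to $I$ and $J$. Let $f$ and $g$ be the corresponding positive right eigenvectors, normalized to have maximum $1$ and extended by zero outside $I$ and $J$, respectively. Directly,
\begin{equation}\label{eig-I}
\rho_I=\sqrt{(1-\alpha_0)\alpha_1}=1-\lambda+o(\lambda),\qquad
\frac{f(0)}{f(1)}=\sqrt{\frac{1-\alpha_0}{\alpha_1}}=1-\lambda+o(\lambda).
\end{equation}
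The restriction of $Q$ to $J$ converges to a matrix that interchanges $2$ and $3$ and acts elsewhere as the simple random walk killed at $N$. Thus $\rho_J\to1$. Every limit point of $g$ is harmonic for the limiting matrix and has maximum $1$. It follows that
\begin{equation}\label{g-limit}
g(j)\to1\wedge\frac{N-j}M,\qquad j\in J.
\end{equation}
Summing (\ref{L}) over $J$ gives
\[
(1-\rho_J)\sum_{j\in J}c_jg(j)=\frac{g(2)}{\pi(2)}+\frac{g(N-1)}{\pi(N)}.
\]
The sum on the left is $(2+o(1))/\eps^2$, and the right-hand side is $(1+o(1))/(M\eps)$. Hence $\rho_J=1-\lambda+o(\lambda)$.

\medskip\noindent\emph{Step 2: an upper bound for $\tau$.}
Fix $t>0$, put $n=\lfloor t/\lambda\rfloor$, and start the $Q$-walk anywhere. The probability that it crosses between $I$ and $J$ by time $n$ is at most $n\eps^2=o(1)$.

The probability that it lies in $B=\{4,\dots,N-1\}$ at time $n$ is also $o(1)$. Indeed, for fixed $m$, it must then either stay in $B$ during the last $m$ steps or jump from $3$ to $4$ during those steps. The first probability tends to zero as $m\to\infty$, uniformly in $\eps$. The second is at most $m\eps$.

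The values $f(0),f(1),g(2),g(3)$ all tend to $1$. By the eigenvector equations, the probability of lying in $\{0,1,2,3\}$ at time $n$ without having crossed is at most $(1+o(1))(\rho_I\vee\rho_J)^n$. Therefore $\limsup\delta(\lfloor t/\lambda\rfloor)\le e^{-t}$. The case $t=1$ and (\ref{submult}) show that, for small $\eps$, we have $\delta(\lfloor t/\lambda\rfloor)\le2^{-\lfloor t\rfloor}$ for all $t$. The reverse Fatou lemma now gives
\begin{equation}\label{tau-upper}
\limsup_{\eps\to0}\lambda\tau=\limsup_{\eps\to0}\int_0^\infty\delta(\lfloor t/\lambda\rfloor)\,{\rm d}t\le1.
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for every scheme.}
For a nondecreasing map $\psi$ of $\bbZ_N$ and $-1\le i\le N$, define
\[
\psi^*(i)=\max\{x:\psi(x)\le i\},\qquad \max\emptyset=-1.
\]
Since $\psi(x)\le i$ if and only if $x\le\psi^*(i)$, we have $(\psi_n\circ\dots\circ\psi_1)^*=\psi_1^*\circ\dots\circ\psi_n^*$. If $\psi$ is constant, then $\psi^*$ takes only the values $-1$ and $N$.

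Let $\psi$ be a map of a monotone scheme, and let $i\in\bbZ_{N-1}$. Then $\psi^*(i)$ equals $i-1$ when $\psi(i)=i+1$, equals $i+1$ when $\psi(i+1)=i$, and equals $i$ otherwise. By (\ref{speed}), $\psi^*(i)$ is a step of the $Q$-walk with probability $s_i$ and is $i$ with probability $1-s_i$.

Fix a scheme and $n\in\bbZ_+$. Choose $\xi_0\in I$ and $\zeta_0\in J$ with $f(\xi_0)=g(\zeta_0)=1$. Define $\xi_k$ and $\zeta_k$, $1\le k\le n$, by applying $\psi_n^*,\psi_{n-1}^*,\dots,\psi_1^*$ in this order. Stop $\xi$ when it leaves $I$, and stop $\zeta$ when it leaves $J$. On $\{T\le n\}$, both have stopped by step $n$.

Let $\mathcal F_k$ be generated by the first $k$ maps applied, let $\rho=\rho_I\wedge\rho_J$, and put
\[
V_k=1-\rho^{n-k}f(\xi_k),\qquad W_k=1-\rho^{n-k}g(\zeta_k).
\]
The maps are independent, and $(1-s)+s\rho\ge\rho$ for $s\in[0,1]$. Hence $\EE[f(\xi_{k+1})\mid\mathcal F_k]\ge\rho f(\xi_k)$, and likewise for $g$. Thus $V$ and $W$ are supermartingales with values in $[0,1]$, and
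\begin{equation}\label{product}
\EE[V_{k+1}W_{k+1}\mid\mathcal F_k]\le V_kW_k+\bigl|{\rm Cov}\bigl(f(\xi_{k+1}),g(\zeta_{k+1})\mid\mathcal F_k\bigr)\bigr|.
\end{equation}
The following estimates are uniform over schemes and over $k$. By (\ref{eig-I}),
\[
\EE\bigl[\,|f(\xi_{k+1})-f(\xi_k)|\bigm|\mathcal F_k\bigr]\le|f(0)-f(1)|+\alpha_0+(1-\alpha_1)=(3+o(1))\lambda.
\]
A jump of $\zeta$ from $2$ to $1$ has conditional probability at most $\eps^2$. Off this event, (\ref{g-limit}) gives
\[
\bigl|g(\zeta_{k+1})-\EE[g(\zeta_{k+1})\mid\mathcal F_k]\bigr|\le\frac2M+o(1).
\]
The last term of (\ref{product}) is therefore at most $(6/M+o(1))\lambda+\eps^2$, which is at most $7\lambda/M$ for small $\eps$. Since $V_nW_n=1$ on $\{T\le n\}$,
\[
\PP(T\le n)\le\EE[V_nW_n]\le(1-\rho^n)^2+\frac{7\lambda n}M.
\]
Take $n=\lfloor t/\lambda\rfloor$ and apply Fatou's lemma. With the infimum taken over all monotone schemes,
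\[
\liminf_{\eps\to0}\,\lambda\inf\EE[T]\ge\int_0^\infty\max\left\{0,\ 1-(1-e^{-t})^2-\frac{7t}M\right\}{\rm d}t.
\]
As $M\to\infty$, the integral increases to $\int_0^\infty(2e^{-t}-e^{-2t})\,{\rm d}t=3/2$. We may assume $a>0$. Choose $M$ so that the integral exceeds $a$. Since $\lambda C\to0$, (\ref{tau-upper}) gives the assertion for all sufficiently small $\eps$.
\end{proof}

The next two examples give lower bounds for the actual coalescence time of Masuyama's process.

\begin{examp}[Three states]
Let $N=2$ and $\pi\propto(1,\eps,\eps)$ with $0<\eps<1$. Masuyama's matrix has $p_1=q_2=\eps/(1+\eps)$. By (\ref{recursion}), $\PP(\TM>n)\ge D_n(1)\ge(1-p_1-q_2)^n$. Hence $\EE[\TM]\ge1/(2\eps)$, whereas $\EE[\TC]\le7$ by Corollary~\ref{cor-unimodal}.
\end{examp}

\begin{examp}[A log-concave distribution]
Let
\[
\pi(i)=\frac{30(i+1)^2(N+1-i)^2}{(N+2)^5-(N+2)},\qquad i\in\bbZ_N.
\]
This distribution is log-concave, so $\EE[\TC]\le N(N+1)+1$. Masuyama's matrix has $p_i=\alpha_i=1-q_{i+1}$ and is the fastest-mixing matrix of \citet{FK13}. Let $T$ be its coalescence time under any monotone update function, and put $H(d)=\sum_{k=1}^d1/k$. We show that
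\begin{equation}\label{log-lower}
\EE[T]\ge\frac{(N+1)^2H(N)}{2880}\qquad\text{whenever }H(N)\ge16.
\end{equation}

Let $\psi$ be one update map. Put $A_i=\{\psi(i)=i+1\}$ for $i\in\bbZ_N$, and let $A_{-1}$ be the sure event. For $i\in\bbZ_{N-1}$, the events $A_i$ and $\{\psi(i+1)=i\}$ are disjoint by monotonicity, and their probabilities add up to one. Up to null sets, they are therefore complementary, and $A_{i+1}\subset A_i$. Copies at $x<y$ both move up on $A_y$ and both move down off $A_{x-1}$. Their distance thus changes with probability at most
\[
\PP(A_{x-1}\setminus A_y)=\sum_{i=x}^yr_i.
\]

Put $m_i=(i+1)\wedge(N+1-i)$. The function $t\mapsto1/(1+e^t)$ is $\frac14$-Lipschitz, and $-\ln(1-u)\le4u/3$ for $0\le u\le1/4$. Hence, for $1\le i\le N-1$,
\[
r_i=\alpha_{i-1}-\alpha_i\le\frac14\ln\frac{\gamma(i)}{\gamma(i-1)}
=-\frac12\ln\left[\left(1-\frac1{(i+1)^2}\right)\left(1-\frac1{(N+1-i)^2}\right)\right]\le\frac4{3m_i^2}.
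\]
The bound $r_i\le4/(3m_i^2)$ is trivial for $i=0,N$. In one step the distance $d=y-x\ge1$ falls by at most $2$, so $H(d)$ falls by at most $9/\{2(d+1)\}$. Since $m_i\ge m_x\wedge m_y$ for $x\le i\le y$, the expected decrease of $H(d)$ is at most $6(m_x^{-2}+m_y^{-2})$.

Start two copies at independent states with law $\pi$, and let $G_n$ be their distance at time $n$. Each copy is stationary. The formula for $\pi$ gives
\[
\sum_{i=0}^N\frac{\pi(i)}{m_i^2}\le\frac{30}{(N+1)^2},\qquad \max_i\pi(i)\le\frac2{N+2}.
\]
The second inequality implies $\PP(G_0<k)\le4k/N$, and hence $\EE[H(G_0)]\ge H(N)-4$. Using the first inequality at each step, we obtain
\[
H(N)\PP(T>n)\ge\EE[H(G_n)]\ge H(N)-4-\frac{360n}{(N+1)^2}.
\]
If $H(N)\ge16$, then $\PP(T>n)\ge1/2$ for $n\le(N+1)^2H(N)/1440$. This proves (\ref{log-lower}).
\end{examp}

\section{Perfect samplers using the alternating process}\label{sec-samplers}

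We now use the alternating process in Doubling CFTP and Read-once CFTP. These two reductions are standard; the gain comes from the bounds on $\TC$.

A \emph{block of length $m$} is an independent copy of $\varPhi_m$. It preserves $\pi$, and it is constant with probability $\PP(\TC\le m)$. A coin in (\ref{phi}) is drawn only when a tracked copy needs it. Thus one step costs at most one ratio $\gamma(i)$ and one coin for each tracked copy. We measure running times in steps.

\begin{algo}[Doubling sampler]\label{algo-D}\
\begin{enumerate}
\item[(i)] For $k=1,2,\dots$, generate a block $\varPsi_k$ of length $2^{k-1}$ and evaluate it at $0$ and $N$, storing the coins drawn. Stop at the first index $K$ with $\varPsi_K(0)=\varPsi_K(N)$.
\item[(ii)] Return $\varPsi_1\circ\dots\circ\varPsi_K(0)$, reusing the stored coins wherever they apply.
\end{enumerate}
\end{algo}

As in \citet{Ma17}, we take the running time to be the final time horizon $\TD=2^K$.

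\begin{prop}[Doubling sampler]
The output of Algorithm~\ref{algo-D} has law $\pi$, and
\begin{align*}
\EE[\TD]&\le(6\tau+4)\wedge(4\kappa+4),\\
\PP(\TD>4(n+1))&\le2\delta(n)\le2\exp\{1-n/(e\tau)\},\qquad n\in\bbZ_+.
\end{align*}
\end{prop}

\begin{proof}
If $2^k\le x<2^{k+1}$ with $k\in\bbN$, then
\[
\PP(\TD>x)=\PP(K>k)\le\PP(\TC>2^{k-1})\le\PP(4\TC>x)+\PP(2^{k-1}<\TC\le x/4).
\]
The last probability is zero because $x/4<2^{k-1}$. For $x<2$, we have $\PP(4\TC>x)=1$. Hence $\TD$ is stochastically dominated by $4\TC$. Theorems~\ref{thm-main} and~\ref{thm-kappa} now give the bound on the mean and the first tail bound.

Since $\delta(m)\le\tau/(m+1)$, we have $\delta(\lfloor e\tau\rfloor)\le1/e$. The second tail bound then follows from (\ref{submult}).

Let $W$ have law $\pi$ and be independent of the blocks. The variable $\varPsi_1\circ\dots\circ\varPsi_k(W)$ has law $\pi$ for every $k$, and it equals the output once $k\ge K$. As $K$ is almost surely finite, the output has law $\pi$.
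\end{proof}

The Read-once sampler of \citet{Ma17} takes a block size chosen from $\theta$. We avoid this input by using the composite map of \citet{Wi00}. In one \emph{round}, we run two independent alternating processes side by side from time $0$. The first tracks only its extreme copies, and the round ends when they coalesce. The second tracks its extreme copies and a given state $X$. Let $\varPsi$ be the map produced by the second process. The round is \emph{successful} if $\varPsi(0)=\varPsi(N)$.

\begin{algo}[Read-once sampler]\label{algo-R}\
\begin{enumerate}
\item[(i)] Run independent rounds until one is successful. Set $X$ to the constant value of its map.
\item[(ii)] Run a new round, with map $\varPsi$. If it is successful, return $X$. Otherwise replace $X$ by $\varPsi(X)$ and repeat Step~(ii).
\end{enumerate}
\end{algo}

Let $\TR$ be the total number of steps of the two processes.

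\begin{thm}[Read-once sampler]
The output of Algorithm~\ref{algo-R} has law $\pi$. The algorithm stores a bounded number of states, and
\begin{align*}
\EE[\TR]&\le(12\tau+8)\wedge(8\kappa+8),\\
\PP(\TR>x)&\le\exp\left\{1-\frac x{e(15\tau+10)}\right\},\qquad x\ge0.
\end{align*}
\end{thm}

\begin{proof}
We follow the argument of \citet{Wi00}. The length of a round is independent of the coins of the second process, so $\varPsi$ preserves $\pi$. The success probability $\beta$ is the probability that one of two independent copies of $\TC$ does not exceed the other. Thus $\beta\ge1/2$.

Let $\nu$ be the law of the constant value of $\varPsi$ given success, and let $R(x,y)=\PP(\varPsi(x)=y,\text{ no success})$. Stationarity reads $\pi=\beta\nu+\pi\bm R$. The rows of $\bm R$ sum to $1-\beta$, so
\[
\pi=\beta\sum_{k=0}^\infty\nu\bm R^k.
\]
The right-hand side is the law of the output. The algorithm keeps only five running copies, the value of $X$ at the start of the round, and the parity of time.

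The expected number of rounds is $2/\beta\le4$. Wald's identity gives $\EE[\TR]\le8\EE[\TC]$, and the bound on the mean follows from Theorems~\ref{thm-main} and~\ref{thm-kappa}.

For the tail, put $b=\frac32\tau+1$ and count simultaneous steps of the two processes once. Given the past at any time, the current round ends within an expected $b$ further steps. This follows from monotonicity and from (\ref{main-mean}) for the alternating and shifted processes. The subsequent rounds take an expected $4b$ steps at most. By Markov's inequality, the conditional probability of continuing for more than $\lfloor5eb\rfloor$ further steps is at most $1/e$. Iterating gives $\PP(\TR/2>y)\le\exp\{1-y/(5eb)\}$, which is the stated bound.
\end{proof}

The corresponding bounds of \citet{Ma17} are $4\theta N$ for the Doubling sampler and about $17.1\lceil\theta\rceil N$ for the Read-once sampler. Ours replace $\theta N$ by $\kappa+1$. They are also at most $6\EE[T']+4$ and $12\EE[T']+8$, respectively, for every competitor. Neither algorithm needs $\kappa$, $\tau$ or the normalizing constant of $\pi$.

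We finish with a comparison with direct methods. If all $N+1$ weights can be read and added, then inverse transform sampling, or the one-pass method of \citet{Ch82}, takes $O(N)$ time. A deep valley in $\pi$ can make $\kappa$ much larger than $N$, and by (\ref{lower}) and Theorem~\ref{thm-kappa} no monotone BD-process avoids this cost. The optimality proved here is therefore relative to monotone BD-processes that preserve the target. Within that class, one local rule achieves the best possible worst-case factor for all target distributions.

\end{document}
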